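\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\def\vt{{\bm{\theta}}}
\def\vxi{{\bm{\xi}}}
\def\ve{{\bm{e}}}
\def\vg{{\bm{g}}}
\def\vn{{\bm{n}}}
\def\vp{{\bm{p}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\def\vz{{\bm{z}}}
\def\mA{{\bm{A}}}
\def\mF{{\bm{F}}}
\def\mH{{\bm{H}}}
\def\mI{{\bm{I}}}
\def\mP{{\bm{P}}}
\def\mS{{\bm{S}}}
\def\mSig{{\bm{\Sigma}}}
\def\cL{\mathcal{L}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\eps{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1, #2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Spectral Separation Forces the Top Hessian Subspace to Stabilize:\\ A Sharp Rigidity Theorem}
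\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The top eigenspace of the Hessian often changes little during neural network training. Existing general guarantees either need the parameters to stop moving or concern a proxy for this subspace. We prove that stabilization is forced by the eigenvalues. Suppose that, within distance $R$ of a training path, every Hessian eigenvalue is either at least $\lambda$ or at most $\eps$ in magnitude, and that the gradient varies along the path by much less than $\lambda R$. Then over a path of length $\ell$ the top subspace loses an overlap of order at most $(\eps/\lambda)(\ell/R)$, plus a term in which the third derivative enters only logarithmically. The result holds for every smooth loss and every optimizer. Its constants do not depend on the dimension, the number of outliers or the largest eigenvalue. For gradient flow and gradient descent, separation in the valley around the path makes the subspace settle in time $1/\lambda$ and persist for time $\lambda/\eps^2$, far beyond the time scale $1/\eps$ of the bulk. Explicit losses show that every term of our main bound is optimal up to a constant. We also give a criterion under which the gradient covariance matrix and the centered class gradients inherit this stability.
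\end{abstract}

\section{Introduction}
The Hessian of a neural network loss typically has a few large eigenvalues, the outliers, and a bulk of eigenvalues near zero \cite{sagun,papyan}. Gur-Ari, Roberts and Dyer \cite{gurari} found that the outlier eigenspace is nearly preserved over long stretches of training. Optimization theory has come to rely on both observations, and it treats them as separate facts. The river-valley analyses of learning rate schedules and momentum, for example, assume an eigengap in a neighborhood of the river and then also assume that the eigenvectors turn slowly \cite{wen,lu}.

The first observation has been proved in several models, including two-layer networks at initialization \cite{wu}, Gaussian mixtures \cite{bghj1,bghj2}, unconstrained features \cite{garrod} and deep linear networks \cite{deng}. In these models the eigenvectors can also be computed. For a general loss, much less is known about the second observation. Jaiswal et al.\ \cite{jaiswal} use the Davis--Kahan theorem \cite{dk}, which makes the subspace change small only when the parameter change is small. Liao and Kyrillidis \cite{lk} show experimentally that small parameter changes do not account for the phenomenon, and they propose the separation between outliers and bulk as its cause. They support this by bounding the speed of the span of the centered class gradients, whose agreement with the top Hessian subspace they verify by experiment. Whether separation constrains the Hessian eigenspace itself has remained open.

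To decide \textit{whether separation forces stabilization}, we use a fact that matrix perturbation theory ignores. A field of symmetric matrices with fixed eigenvalues can rotate arbitrarily fast, but the Hessian is the derivative of a gradient. When the bulk is exactly zero, a classical result from the theory of developable surfaces says that the kernel of the Hessian is constant along its own directions; see Hartman and Nirenberg \cite{hn}. We prove a quantitative, dimension-free version for a nonzero bulk.

To decide \textit{how long stabilization lasts}, we determine the largest possible rotation along a path of any length. The closest mathematical precedent is John's theorem that a map of small strain is close to a rigid motion \cite{john}, whose constants depend on the dimension. Our comparison of scales and the spiral in one of our examples follow his ideas, and our coordinates are those of Minty \cite{minty} and Moreau \cite{moreau}. Adding up local estimates of this kind does not give the right answer on long paths, for which we introduce a transport argument. Our contributions are as follows.
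\begin{itemize}
\item We bound the rotation of the top Hessian subspace along any path in terms of the spectral gap near the path, with no assumption on the eigenvectors (Theorem~\ref{thm:main}).
\item We show that under gradient flow and gradient descent the subspace persists for time of order $\lambda/\eps^2$ (Theorem~\ref{thm:gd}), and we prove matching lower bounds (Theorem~\ref{thm:sharp}).
\item We give a criterion under which the identifier of \cite{lk} and the top subspace of the gradient covariance matrix agree with that of the Hessian (Theorem~\ref{thm:cov}).
\end{itemize}

\textbf{Notations.} Vectors and matrices are bold, and $\norm{\cdot}$ is the Euclidean or operator norm. We write $\lambda_i(\mA)$ for the $i$th largest eigenvalue of $\mA$. The relation $x\lesssim y$ means that $x\le Ky$ for a universal constant $K$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

\section{Does Spectral Separation Force Stabilization?}\label{sec:main}
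Let $\cL\in C^3(\R^p)$ be a loss with gradient $\vg(\vt)$ and Hessian $\mH(\vt)$. Fix $0<\eps<\lambda$ and put
\[
\delta:=\sqrt{\eps/\lambda},\qquad \mu:=\sqrt{\eps\lambda}.
\]
We call $\vt$ \textit{separated} if every eigenvalue of $\mH(\vt)$ lies in $[-\eps,\eps]\cup[\lambda,\infty)$. At such a point, $\mP(\vt)$ denotes the orthogonal projection onto the eigenvectors with eigenvalue at least $\lambda$. Its rank $m$ is constant along any continuous path of separated points. The overlap metric of \cite{gurari} satisfies
\[
\text{Overlap}(\mP,\mP'):=\tfrac1m\operatorname{Tr}(\mP\mP')\ \ge\ 1-\norm{\mP-\mP'}^2 .
\]

Separation \textit{on} the training path is not enough. On the circle $\norm{\vt}=\varrho$ in the plane, the loss $\lambda(\norm{\vt}-\varrho)^2$ has Hessian eigenvalues $2\lambda$ and $0$, yet its top eigenvector turns at the arbitrary rate $1/\varrho$. In this example fast turning closes the gap a short distance away from the path. We therefore ask for separation in a neighborhood.

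\begin{assumption}\label{as}
Let $R,M>0$ and $G\in[\mu R,\infty]$. Whenever $\vt$ lies on the path and
\[
\norm{\vt'-\vt}\le R,\qquad \norm{\vg(\vt')-\vg(\vt)}\le G,
\]
the point $\vt'$ is separated and $\norm{\mH(\vt')-\mH(\vt)}\le M\norm{\vt'-\vt}$.
\end{assumption}

For $G=\infty$ the neighborhood is the tube of radius $R$ around the path. A finite $G$ weakens the assumption by discarding points high on the walls of the valley.

\begin{theorem}\label{thm:main}
Let a continuous path from $\vt_{\rm in}$ to $\vt_{\rm out}$ satisfy Assumption~\ref{as}. Suppose that it can be cut into $N\ge1$ consecutive arcs of diameter at most $R/200$, and that the gradients at any two of its points differ in norm by at most $D$, where $D\le G/200$. Then
\begin{equation}\label{eq:main}
\norm{\mP(\vt_{\rm out})-\mP(\vt_{\rm in})}\ \lesssim\ E:=\sqrt{\frac{\eps N}{\lambda}}+\frac{\eps RN}{G}+\frac{D}{\lambda R}+\sqrt{\frac{\eps}{\lambda}}\,\log\paren{2+\frac{MR}{\eps}}.
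\end{equation}
\end{theorem}

For a path of length $\ell$ we can take $N\le1+200\ell/R$. With $G=\infty$, Theorem~\ref{thm:main} then gives
\begin{equation}\label{eq:overlap}
1-\text{Overlap}\paren{\mP(\vt_{\rm in}),\mP(\vt_{\rm out})}\ \lesssim\ \frac{\eps}{\lambda}\paren{\frac{\ell}{R}+\log^2\paren{2+\frac{MR}{\eps}}}+\paren{\frac{D}{\lambda R}}^2 .
\end{equation}
By comparison, Davis--Kahan bounds the rotation by a multiple of $M\ell/(\lambda-\eps)$. If the outliers can change by order $\lambda$ across the tube, so that $M\asymp\lambda/R$, that bound is vacuous at $\ell\asymp R$. The bound (\ref{eq:overlap}) stays small until $\ell\asymp R\lambda/\eps$, provided that $\eps\ll\lambda$ and $D\ll\lambda R$. The outlier eigenvalues may meanwhile grow by a large factor, and their eigenvectors may mix among themselves.

The theorem does not refer to an optimizer, so it applies to the polygon through the iterates of SGD or Adam. Small oscillations do not accumulate in $N$. If the path follows a curve of length $\ell$ to within $R/800$, then we can take $N\le1+400\ell/R$, however long the path itself is.

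\subsection{Why the Eigenvalues Constrain the Eigenvectors}
Suppose for a moment that the bulk is exactly zero on an open set, and let $\vw,\vw'$ be vector fields in $\ker\mH$. Differentiating $\inner{\vw}{\mH\vw'}=0$ in any direction $\vu$ gives $\nabla^3\cL[\vu,\vw,\vw']=0$. Since the third derivative is symmetric, differentiating $\mH\vw'=0$ in the direction $\vw$ gives
\[
\mH\,\partial_{\vw}\vw'=-\nabla^3\cL[\vw,\vw',\cdot\,]=0 .
\]
Thus the bulk does not turn when we move along it. In general, the same entries of $\nabla^3\cL$ govern how the top subspace turns along the bulk and how the bulk grows along the top subspace. This calculation does not extend directly to $\eps>0$, because a small bulk can have a large derivative. We will work with finite differences.

\subsection{A Finite-Difference Identifier of the Top Subspace}\label{sec:id}
Let $a>0$ be a scale for parameters and $b>0$ a scale for gradients. Define
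\[
d_{a,b}(\vt,\vt'):=\max\left\{\frac{\norm{\vt'-\vt}}{a},\frac{\norm{\vg(\vt')-\vg(\vt)}}{b}\right\},\qquad
\omega(a,b):=\frac{\eps a}{b}+\frac{b}{\lambda a}.
\]
Let $U_r(\vt;a,b)$ be the connected component of the open set $\{\vt':d_{a,b}(\vt,\vt')<r\}$ that contains $\vt$. It shrinks when $a$ or $b$ decreases. We call $(\vt,a,b)$ \textit{admissible} if $\omega(a,b)\le1/2$ and every $\vt'$ with $d_{a,b}(\vt,\vt')\le100$ is separated. For an admissible triple, define the sets of parameter differences and gradient differences
\[
\cX(\vt;a,b):=\left\{\frac{\vt_1-\vt_2}{a}\right\},\qquad
\cY(\vt;a,b):=\left\{\frac{\vg(\vt_1)-\vg(\vt_2)}{b}\right\},
\]
where $\vt_1,\vt_2$ range over $U_{20}(\vt;a,b)$. Lemma~\ref{lem:chart} constructs local inverses $\Phi_\pm$ of the maps
\[
Z_\pm(\vt'):=\frac{\vt'-\vt}{a}\pm\frac{\vg(\vt')-\vg(\vt)}{b}.
\]
For a unit vector $\vv$, the equation $Z_+(\Phi_+(\vv))=\vv$ splits $\vv$ into an element of $\cX$ and an element of $\cY$, each of norm at most $2$. Our identifier is the second part:
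\[
\Pi_{\vt,a,b}(\vv):=\frac{\vg(\Phi_+(\vv))-\vg(\vt)}{b}.
\]
For a quadratic loss it equals $\mH(\frac ba\mI+\mH)^{-1}\vv$, which is close to $\mP\vv$ when $\eps\ll b/a\ll\lambda$.

The proof of Theorem~\ref{thm:main} has three steps. $i)$ Every parameter difference is nearly orthogonal to every gradient difference, even when the four points are unrelated. Hence the splitting of $\vv$ is nearly unique (Lemmas~\ref{lem:orth} and \ref{lem:unique}). $ii)$ Halving the scales therefore changes $\Pi$ very little, and so $\Pi$ approximates $\mP$ far beyond the range of a Taylor expansion (Lemma~\ref{lem:scale}). $iii)$ A point near the path can be dragged along it while its gradient changes by only $O(\eps)$ per unit length (Lemma~\ref{lem:drag}). We write a top direction at $\vt_{\rm in}$ as a difference of two gradients, drag both points to $\vt_{\rm out}$, and conclude that it is still nearly a top direction there. The constant $M$ is used only at the two endpoints.

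\section{Stabilization Along Training}
\subsection{Dynamic of the Top Subspace under Gradient Descent}
For gradient methods, $N$ and $D$ are controlled by the decrease of the loss. Let $\vt(t)$, $0\le t\le T$, be either a gradient flow $\dot\vt=-\vg(\vt)$ or the piecewise linear interpolation of gradient descent with step size $\eta$. In the second case the $k$th iterate is $\vt(k\eta)$, the time $T$ is a multiple of $\eta$, and we require $\eta\max\{\lambda,\norm{\mH(\vt(t))}\}\le1$ for all $t$. Write $\mP(t)=\mP(\vt(t))$.

\begin{theorem}\label{thm:gd}
Let $h>0$ satisfy $\cL(\vt(0))-\cL(\vt(T))\le h$, and let Assumption~\ref{as} hold with $R=\sqrt{h/\eps}$ and $G=\sqrt{\lambda h}$. There is a universal constant $K_0$ such that, for $K_0/\lambda\le s\le t\le T$,
\[
\norm{\mP(t)-\mP(s)}\ \lesssim\ \eps\sqrt{\frac{t-s}{\lambda}}+\sqrt{\frac\eps\lambda}\,\log\paren{2+\frac{MR}{\eps}} .
\]
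\end{theorem}

These values of $R$ and $G$ describe a valley of depth about $h$. Curvature $\eps$ changes the loss by $h/2$ over the distance $R$, and a wall of curvature $\lambda$ has slope $G$ at height $h/2$.

Theorem~\ref{thm:gd} separates three time scales when $\eps\ll\lambda$. The top subspace settles by time $O(1/\lambda)$, the bulk curvature needs time $1/\eps$ to act, and the subspace needs time of order $\lambda/\eps^2$ to turn. At step size $\eta\asymp1/\lambda$, stabilization thus lasts for order $(\lambda/\eps)^2$ steps.

To compare with \cite{lk}, take a fixed number of balanced classes and $h\asymp1$. Suppose that $\norm{\mH}\asymp\lambda$, that the centered class gradients have nonzero singular values of order $\sqrt\lambda$, and that the two error parameters in Theorem~2 of \cite{lk} are of order $\eps$. Their Theorems~1 and 2 then integrate to a rotation $O(\sqrt{\eps t})$ for the proxy subspace. Our leading term concerns the Hessian eigenspace itself and is smaller by the factor $\sqrt{\eps/\lambda}$.

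\subsection{Accounting for Fast Rotation}
Each term in (\ref{eq:main}) corresponds to a way in which the subspace can really turn.

\begin{theorem}\label{thm:sharp}
There is a universal constant $K_1$ such that the following statements hold.
\begin{enumerate}
\item[(a)] Let $\eps,\lambda,R,G,N,D,M$ be any values allowed in Theorem~\ref{thm:main} with $MR/\eps\ge K_1(\lambda/\eps)^2$. Some loss in at most three variables and some path satisfy the hypotheses of Theorem~\ref{thm:main} with these values and have $\norm{\mP(\vt_{\rm out})-\mP(\vt_{\rm in})}\gtrsim\min\{1,E\}$.
\item[(b)] Let $h>0$ and $4/\lambda\le T\le\lambda/\eps^2$. Some gradient flow in the plane satisfies the hypotheses of Theorem~\ref{thm:gd} with $MR/\eps\lesssim\sqrt{\lambda/\eps}$ and has
\[
\norm{\mP(t)-\mP(s)}=\sin\frac{\eps(t-s)}{4\sqrt{\lambda T}}\qquad\text{for all }0\le s\le t\le T .
\]
\end{enumerate}
\end{theorem}

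In the range of part (a), the worst-case rotation is therefore $\min\{1,E\}$ up to universal constants. The four terms come, in order, from a valley that twists about a straight floor, a valley that bends, a path that climbs a wall whose level sets fan out, and a spiral at small scales. The spiral also shows that an eigengap gives no \textit{pointwise} bound on the derivative of the eigenvectors, of the kind assumed in \cite{wen}. The gap controls the rotation over finite distances.

Theorem~\ref{thm:main} also restricts how stabilization can fail. Suppose that the top subspace turns by a constant angle although $E$ is small. Then some point within distance $R$ of the path has an eigenvalue in $(\eps,\lambda)$ or below $-\eps$, even if the spectrum looks separated at every checkpoint. This agrees with the batch-normalized network of \cite{lk}, where gap and stability disappear together. Likewise, fast rotation at large learning rates, as reported in \cite{chen}, requires that separation fail nearby or that a term of $E$ be large.

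\section{Stabilization of the Gradient Covariance Top Subspace}
We now specialize to the cross-entropy loss on $n$ samples from $C$ classes, with $n_c$ samples in class $c$. Let $\hat\vg_i$ be the gradient of sample $i$ and $\vg_c$ the mean gradient of class $c$. As in \cite{lk}, set
\[
\mSig:=\frac1n\sum_{i=1}^n(\hat\vg_i-\vg)(\hat\vg_i-\vg)^\top,\qquad
\mSig_{\rm top}:=\sum_{c=1}^C\frac{n_c}{n}(\vg_c-\vg)(\vg_c-\vg)^\top .
\]
Write $\mH=\mF+\mS$, where $\mF$ is the Gauss--Newton matrix. Let $\vp_i$ be the softmax output on sample $i$, let $y_i$ be its label, and let $o_i:=(1-p_{i,y_i})/p_{i,y_i}$ be the odds against that label. The following elementary bound transfers our results to both matrices.

\begin{theorem}\label{thm:cov}
Let $\vt$ be separated with $m\ge1$ outliers, and suppose that $\mS\succeq-\eps\mI$. Take either $\mA=\mSig$ and $o=\max_io_i$, or $\mA=\mSig_{\rm top}$ and $o=\max_c\frac1{n_c}\sum_{i:y_i=c}o_i$. If $\lambda_m(\mA)>0$ and $\mP_\mA$ projects onto $m$ leading eigenvectors of $\mA$, then
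\[
\norm{\mP_\mA-\mP(\vt)}^2\le\frac{2o\,\eps}{\lambda_m(\mA)} .
\]
\end{theorem}

For $m=C-1$ and $\mA=\mSig_{\rm top}$, the range of $\mP_\mA$ is $\text{span}(\vg_1-\vg,\dots,\vg_C-\vg)$, the identifier of \cite{lk}. Suppose that the hypotheses hold with $\lambda_m(\mA)\gtrsim o\lambda$ at the two times being compared. Then $\mP_\mA$ is within $O(\delta)$ of $\mP$ at both times, and so it also satisfies the bounds of Theorems~\ref{thm:main} and \ref{thm:gd}.

\section{Conclusion}
We proved that a gap between outliers and bulk, if it holds near the training path, forces the top Hessian subspace to stabilize for any smooth loss. We determined the worst-case rotation up to universal constants and obtained the persistence time $\lambda/\eps^2$ for gradient methods. This establishes the explanation proposed in \cite{lk}, with the necessary correction that the gap must hold off the path as well as on it.

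Three questions remain. $i)$ The gap is our hypothesis. We have neither derived it for a particular network nor measured how far from the path it extends. $ii)$ Our constants are large, so the theorems are scaling laws and do not give numerical guarantees at moderate gaps. $iii)$ The proof needs a smooth loss, and ReLU networks would require smoothing or a separate treatment of their kinks.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We use the notation of Section~\ref{sec:id} and the lemmas of Appendix~\ref{app:aux}. Let $\kappa\ge4$ be the universal constant of Lemma~\ref{lem:drag}.

\medskip\noindent\textbf{Choice of scales.} Put
\[
a:=R/200,\qquad b:=\min\left\{G/200,\ \max\{D,\mu a\sqrt N\}\right\}.
\]
Since $G\ge\mu R$ and $D\le G/200$, we have $b\ge\mu a$ and $b\ge D$. Moreover,
\begin{equation}\label{eq:scales}
\frac{b}{\lambda a}\le\frac{D}{\lambda a}+\delta\sqrt N\lesssim E,\qquad
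\frac{\eps aN}{b}\le\frac{\eps RN}{G}+\delta\sqrt N\le E .
\end{equation}
Two orthogonal projections differ by at most $1$ in norm, so the theorem is trivial if either left side in (\ref{eq:scales}) exceeds $1/\kappa$. We may therefore assume that
\[
b\le\lambda a/\kappa,\qquad \kappa\eps aN\le b .
\]
Then $\omega(a,b)\le2/\kappa\le1/2$, and $\omega(a,b)\lesssim E$ by (\ref{eq:scales}). By Assumption~\ref{as} and the triangle inequality, $(\vt,a,b)$ is admissible whenever $\vt$ is within $d_{a,b}$-distance $100$ of the path. From now on we omit $a,b$ from the notation.

Let $\vt_0=\vt_{\rm in},\vt_1,\dots,\vt_N=\vt_{\rm out}$ be the endpoints of the arcs. Each arc has $d$-diameter at most $1$.

\medskip\noindent\textbf{Transport.} Let $\vxi_0\in U_3(\vt_0)$ satisfy $d(\vt_0,\vxi_0)\le2$. We construct points $\vxi_1,\dots,\vxi_N$ such that
\begin{equation}\label{eq:ind}
\vxi_k\in U_{11}(\vt_k),\qquad \norm{\vxi_k-\vt_k}\le2a,\qquad \norm{\vg(\vxi_k)-\vg(\vxi_0)}\le\kappa\eps ak .
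\end{equation}
These conditions hold for $k=0$. The last of them implies, for all $j$,
\begin{equation}\label{eq:four}
\norm{\vg(\vxi_k)-\vg(\vt_j)}\le\kappa\eps aN+2b+D\le4b .
\end{equation}

Suppose that (\ref{eq:ind}) holds for some $k<N$. The union of $U_{11}(\vt_k)$ and the arc from $\vt_k$ to $\vt_{k+1}$ is connected, so $\vxi_k\in U_{12}(\vt_{k+1})$. Also $\norm{\vxi_k-\vt_{k+1}}\le3a$, and $d(\vxi_k,\vt_{k+1})\le4$ by (\ref{eq:four}). The triangle inequality and connectedness now give
\[
U_7(\vxi_k)\subseteq U_{12}(\vt_{k+1})\subseteq U_{16}(\vxi_k).
\]
In particular, Lemma~\ref{lem:drag} applies to $\vxi_k$ and $\vt_{k+1}$. It yields $\vxi_{k+1}\in U_{12}(\vt_{k+1})$ with
\[
\norm{\vxi_{k+1}-\vt_{k+1}}\le a,\qquad \norm{\vg(\vxi_{k+1})-\vg(\vxi_k)}\le\kappa\eps a .
\]
This proves the last two conditions in (\ref{eq:ind}), and hence (\ref{eq:four}), for $k+1$. For the map $Z_+$ based at $\vt_{k+1}$ we get $\norm{Z_+(\vxi_{k+1})}\le1+4=5$. Lemma~\ref{lem:chart} then gives $\vxi_{k+1}\in U_{11}(\vt_{k+1})$, which completes the induction.

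\medskip\noindent\textbf{Comparison of the endpoints.} Let $\vu$ be a unit vector in the range of $\mP(\vt_0)$. Apply the transport to $\vxi_0=\Phi_+(\vu)$, with $\Phi_+$ based at $\vt_0$, and also to $\vxi_0'=\vt_0$. The vector
\[
\vy:=\frac{\vg(\vxi_N)-\vg(\vxi_N')}{b}
\]
belongs to $\cY(\vt_N)$, and $\norm{\vy-\Pi_{\vt_0}(\vu)}\le2\kappa\eps aN/b\lesssim E$. By Lemma~\ref{lem:scale}(b) and (\ref{eq:scales}), $\norm{\Pi_{\vt_0}(\vu)-\vu}\lesssim E$. Hence $\norm{\vu-\vy}\lesssim E$.

Lemma~\ref{lem:unique} at $\vt_N$, with $\vx=0$, $\tau=1$ and $\ve=\vu-\vy$, gives $\norm{\Pi_{\vt_N}(\vu)-\vy}\lesssim E$. Lemma~\ref{lem:scale}(b) at $\vt_N$ gives $\norm{\mP(\vt_N)\vu-\Pi_{\vt_N}(\vu)}\lesssim E$. Together these show that $\norm{\mP(\vt_N)\vu-\vu}\lesssim E$, and so
\[
\norm{(\mI-\mP(\vt_N))\mP(\vt_0)}\lesssim E .
\]
Reversing the path gives the same bound with the endpoints exchanged. The theorem follows from the identity $\mP-\mP'=(\mI-\mP')\mP-\mP'(\mI-\mP)$.
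\end{proof}

\section{Proof of Theorem~\ref{thm:gd}}
\begin{proof}
Take $K_0=10^6$, and set $\eta=0$ for gradient flow. We may assume that $\delta^2(K_0+1)\le1/2$, since otherwise the claimed bound is at least a universal constant.

For gradient flow, $\frac{d}{dt}\cL=-\|\dot\vt\|^2$. A gradient descent step from $\vt$ decreases the loss by at least $\eta\norm{\vg(\vt)}^2/2$, because $\eta\norm{\mH}\le1$ along the step. In both cases,
\begin{equation}\label{eq:energy}
\int_0^T\|\dot\vt(t)\|^2\,dt\le2h .
\end{equation}

Next we bound the growth of the gradient. For gradient flow, $\frac{d}{dt}\norm{\vg}^2=-2\inner{\vg}{\mH\vg}\le2\eps\norm{\vg}^2$. For a descent step from $\vt$ and $0\le\tau\le\eta$, we have $\vg(\vt-\tau\vg(\vt))=(\mI-\tau\bar\mH)\vg(\vt)$, where $\bar\mH$ is an average of Hessians along the step. Its spectrum lies in $[-\eps,1/\eta]$, so $\norm{\mI-\tau\bar\mH}\le e^{\eps\tau}$. In both cases,
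\[
\norm{\vg(\vt(t))}\le e^{\eps(t-t'+\eta)}\|\dot\vt(t')\|\qquad\text{for almost all }t'\le t .
\]
For $t\ge K_0/\lambda$, square this inequality and integrate over $t'\in[t-K_0/\lambda,t]$. By (\ref{eq:energy}) and $\eta\le1/\lambda$,
\[
\frac{K_0}{\lambda}\norm{\vg(\vt(t))}^2\le2h\,e^{2\delta^2(K_0+1)}\le6h .
\]
Hence $\norm{\vg(\vt(t))}\le G/400$.

Since $G=\mu R$, Theorem~\ref{thm:main} applies on $[s,t]$ with $D=G/200$. We have $D/(\lambda R)\le\delta$ and $\eps RN/G=\delta N$. By (\ref{eq:energy}) and the Cauchy--Schwarz inequality, the path has length at most $\sqrt{2h(t-s)}$, so we can take $N\lesssim1+\sqrt{\eps(t-s)}$. Therefore $E\lesssim\delta\sqrt{\eps(t-s)}+\delta\log(2+MR/\eps)$, as claimed.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Each loss below is smooth on an open set containing the closed $R$-tube around its path. A cutoff extends it to the whole space. We obtain $M$ by bounding the third derivative on the tube.

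For part (a), it suffices to attain each of the four terms of $E$, truncated at $1$, by a separate example. Replacing $\cL(\vt)$ by $\cL(R\vt)/(\lambda R^2)$, we may assume that $\lambda=R=1$. Then $\eps=\delta^2$, $M\ge K_1\delta^{-2}$, and
\[
E=\delta\sqrt N+\delta^2N/G+D+\delta\log(2+M/\delta^2).
\]

\medskip\noindent\textbf{A family of separated losses.} Let $\Psi(y,\vz)$ be smooth for $y\in\R$ and $\vz$ in an open set, with
\begin{equation}\label{eq:psi}
1/8\le\Psi_{yy}\le1/2,\qquad \norm{\Psi_{\vz\vz}}\le\delta^2 .
\end{equation}
Define $\cL(x,\vz):=\max_y\{xy-\Psi(y,\vz)\}$. The maximizer is the unique solution of $x=\Psi_y(y,\vz)$, and implicit differentiation gives
\begin{equation}\label{eq:leg}
\vg=(y,-\Psi_\vz),\qquad
\mH=\frac{\vn\vn^\top}{\Psi_{yy}}-\begin{pmatrix}0&0\\0&\Psi_{\vz\vz}\end{pmatrix},\qquad \vn:=(1,-\Psi_{y\vz}).
\end{equation}
By Weyl's inequality, $\mH$ has one eigenvalue at least $2-\delta^2\ge1$, and the others lie in $[-\delta^2,\delta^2]$. So every point is separated. Where $\Psi_{\vz\vz}=0$, the top subspace is spanned by $\vn$. Where $\norm{\Psi_{y\vz}}\lesssim1$, differentiating (\ref{eq:leg}) gives $\|\nabla^3\cL\|\lesssim\|\nabla^3\Psi\|$.

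\medskip\noindent\textbf{The term $\delta\sqrt N$.} Let $\ell:=\min\{N,\delta^{-2}\}$ and $A:=\delta^2\ell/3$. For $\vz=(s,w)$ with $|w|<2$, put
\[
\Psi:=\frac{y^2}{8}+Aw\,\sin\frac{y}{4\sqrt A}\,\sin\frac s\ell .
\]
Then $|\Psi_{yy}-1/4|\le1/8$ and $\norm{\Psi_{\vz\vz}}\le2A/\ell^2+A/\ell\le\delta^2$, so (\ref{eq:psi}) holds. Also $\norm{\Psi_{y\vz}}\lesssim1$ and $\|\nabla^3\Psi\|\lesssim A^{-1/2}\lesssim1/\delta$. Thus $\|\nabla^3\cL\|\le M$ if $K_1$ is large.

Take the path $x=w=0$, $0\le s\le\ell/200$, which can be cut into $N$ arcs as required. On it $y=0$, $\vg=0$ and $\Psi_{\vz\vz}=0$, while $\vn=(1,0,-\frac14\sqrt A\sin(s/\ell))$. The rotation is $\gtrsim\sqrt A\gtrsim\min\{1,\delta\sqrt N\}$.

\medskip\noindent\textbf{The term $D$.} For $\vz=w\in(-2,2)$, put $\Psi:=y^2(4+w)/24$. Then (\ref{eq:psi}) holds with $\Psi_{ww}=0$. Take the path $w=0$, $x=y/3$, $0\le y\le\min\{1,D\}/100$. Its diameter is at most $1/200$, and $\vg=(y,-y^2/24)$ varies on it by at most $D$. On the tube $|y|\lesssim1$, so $\|\nabla^3\cL\|\lesssim1$. Since $\vn=(1,-y/12)$, the rotation is $\gtrsim\min\{1,D\}$.

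\medskip\noindent\textbf{The logarithmic term.} Define $\rho$ by $1/\rho=\min\{\sqrt M,e^{1/\delta}\}$. With $S:=\rho^2+u^2+w^2$, put
\[
\psi(u,w):=uw\log\frac{S}{\rho^2},\qquad \Psi(y,w):=\frac{y^2}{8}+\frac{\delta^2}{24}\,\psi\paren{\frac y\delta,w}.
\]
Direct differentiation gives
\[
\psi_{uu}=\frac{uw}{S}\paren{6-\frac{4u^2}{S}},\qquad
\psi_{uw}=\log\frac{S}{\rho^2}+\frac{2(u^2+w^2)}{S}-\frac{4u^2w^2}{S^2},
\]
and a symmetric formula for $\psi_{ww}$. Thus $|\psi_{uu}|,|\psi_{ww}|\le3$, which gives (\ref{eq:psi}). Also $\|\nabla^3\psi\|\lesssim1/\rho$.

Take the path $y=0$, $0\le w\le w_1:=1/400$. On it $x=\frac{\delta}{24}w\log(1+w^2/\rho^2)\in[0,w/8]$, so its diameter is at most $1/200$. On the tube, $|x|$, $|w|$ and $|\Psi_y(0,w)|$ are $\lesssim1$, so (\ref{eq:psi}) gives $|y|\lesssim1$. Hence $|\Psi_{yw}|\lesssim\delta\log(2/(\delta\rho))\lesssim1$ there, and
\[
\|\nabla^3\cL\|\lesssim\frac1{\delta\rho}\le\frac{\sqrt M}{\delta}\le\frac{M}{\sqrt{K_1}} .
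\]
So $\|\nabla^3\cL\|\le M$ if $K_1$ is large. On the path, $\vg=0$ and $\Psi_{ww}=0$. The slope $\Psi_{yw}$ starts at $0$ and ends at a value of at least
\[
\frac{\delta}{24}\log\paren{1+\frac{w_1^2}{\rho^2}}\gtrsim\delta\log\frac1\rho\gtrsim\min\{1,\delta\log(2+M/\delta^2)\}.
\]
The first inequality uses $\log(1+w_1^2X)\ge w_1^2\log(1+X)$, and the second uses $M/\delta^2\le M^2$.

\medskip\noindent\textbf{The term $\eps RN/G$, and part (b).} We return to the original units and take $G<\infty$. In polar coordinates $(r,\varphi)$ on the plane, let
\[
\cL:=\lambda(r-\varrho)^2-q\varrho\,\varphi,\qquad \varrho:=4G/\eps\ge4R,\qquad 0\le q\le G/2 .
\]
Take as path an arc of the circle $r=\varrho$ of angle at most $1$. On it $\norm{\vg}=q$. In the neighborhood of Assumption~\ref{as} we therefore have $r\ge3\varrho/4$ and $2\lambda|r-\varrho|\le3G/2$.

The first summand of $\cL$ has Hessian eigenvalues $2\lambda$ and $2\lambda(r-\varrho)/r$, and the latter has magnitude at most $2G/\varrho=\eps/2$. The second summand has Hessian norm $q\varrho/r^2\le\eps/2$. So every point of the neighborhood is separated. On the tube, $\|\nabla^3\cL\|\lesssim\lambda/\varrho$. A rotation about the origin changes $\cL$ only by a constant, so along the path the top eigenvector turns by exactly the change in $\varphi$.

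For part (a), take $q=0$ and an arc of length $\min\{NR/200,\varrho\}$. Its angle is $\min\{1,\eps RN/(800G)\}$, and the third derivative is at most $M$ if $K_1$ is large.

For part (b), take $R=\sqrt{h/\eps}$, $G=\sqrt{\lambda h}$ and $q=\sqrt{h/T}\le G/2$. Gradient flow started on the circle stays on it and has angular speed $q/\varrho=\eps/(4\sqrt{\lambda T})$. By time $T$ it has turned by at most $1/4$, and the loss has fallen by $q^2T=h$. Finally, we can take $M\lesssim\lambda/\varrho$, so that $MR/\eps\lesssim\lambda R/G=1/\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cov}}
\begin{proof}
Let $\vw$ be a unit vector with $\mP\vw=0$. Then $\vw^\top\mF\vw=\vw^\top\mH\vw-\vw^\top\mS\vw\le2\eps$. Let $\zeta_{i,c}$ be the derivative of the $c$th logit of sample $i$ in the direction $\vw$, and let $V_i:=\operatorname{Var}_{c\sim\vp_i}(\zeta_{i,c})$. Then $\vw^\top\mF\vw=\frac1n\sum_iV_i$, and
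\[
\inner{\vw}{\hat\vg_i}=\mathbb{E}_{c\sim\vp_i}[\zeta_{i,c}]-\zeta_{i,y_i}=-\operatorname{Cov}_{c\sim\vp_i}\paren{\zeta_{i,c},\ \frac{\mathbf 1\{c=y_i\}}{p_{i,y_i}}} .
\]
The second argument of the covariance has variance $o_i$, so $\inner{\vw}{\hat\vg_i}^2\le o_iV_i$. By the Cauchy--Schwarz inequality,
\[
\inner{\vw}{\vg_c}^2\le\Big(\frac1{n_c}\sum_{i:y_i=c}o_i\Big)\Big(\frac1{n_c}\sum_{i:y_i=c}V_i\Big).
\]
Centering can only decrease a second moment, so in both cases $\vw^\top\mA\vw\le o\,\vw^\top\mF\vw\le2o\eps$. Since $\mA\succeq\lambda_m(\mA)\mP_\mA$, we obtain $\norm{\mP_\mA(\mI-\mP)}^2\le2o\eps/\lambda_m(\mA)$. For projections of equal rank, $\norm{\mP_\mA(\mI-\mP)}$ and $\norm{\mP_\mA-\mP}$ both equal the sine of the largest principal angle.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
In the proofs of Lemmas~\ref{lem:chart} and \ref{lem:orth} we normalize an admissible triple $(\vt,a,b)$ by passing to the loss
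\[
\vx\mapsto\frac{\cL(\vt+a\vx)-a\inner{\vg(\vt)}{\vx}}{ab}.
\]
After this change, $\vt=0$, $\vg(0)=0$ and $a=b=1$. At points that were separated, the spectrum of $\mH$ lies in $[-\alpha,\alpha]\cup[1/\beta,\infty)$. Here $\alpha$ and $\beta$ are the two summands of the original $\omega=\omega(a,b)$, so $\alpha+\beta=\omega\le1/2$.

\begin{lemma}\label{lem:chart}
Let $(\vt,a,b)$ be admissible. There are $C^1$ maps $\Phi_\pm$ on the ball $\norm{\vv}<50$ such that
\[
Z_\pm(\Phi_\pm(\vv))=\vv,\qquad d_{a,b}(\vt,\Phi_\pm(\vv))\le2\norm{\vv}.
\]
Moreover, $\Phi_\pm(\vv)\in U_r(\vt;a,b)$ for every $r>2\norm{\vv}$, and $\Phi_\pm(Z_\pm(\vt'))=\vt'$ for every $\vt'\in U_{20}(\vt;a,b)$.
\end{lemma}
\begin{proof}
On the compact set $\{\vx:d(0,\vx)\le100\}$, the matrices $\mI\pm\mH$ are invertible, and both $(\mI\pm\mH)^{-1}$ and $\mH(\mI\pm\mH)^{-1}$ have norm at most $2$. Consider the equation
\begin{equation}\label{eq:ode}
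\dot\vx=(\mI\pm\mH(\vx))^{-1}\vv,\qquad \vx(0)=0 .
\end{equation}
While the solution stays in that set, both $\vx$ and $\vg(\vx)$ move with speed at most $2\norm{\vv}<100$. So the solution exists on $[0,1]$, with $d(0,\vx(\tau))\le2\tau\norm{\vv}$ and $Z_\pm(\vx(\tau))=\tau\vv$. Define $\Phi_\pm(\vv):=\vx(1)$. This map is $C^1$ because the vector field is $C^1$ in $(\vx,\vv)$. The solution curve connects $0$ to $\Phi_\pm(\vv)$, which shows that $\Phi_\pm(\vv)\in U_r$ for $r>2\norm{\vv}$.

On $U_{20}$ we have $\norm{Z_\pm}<40$, so $\Phi_\pm\circ Z_\pm$ is defined and continuous there. Its set of fixed points contains $0$ and is closed in $U_{20}$. It is also open, because $Z_\pm\circ\Phi_\pm\circ Z_\pm=Z_\pm$ and $Z_\pm$ is locally injective. Since $U_{20}$ is connected, every point is fixed.
\end{proof}

\begin{lemma}\label{lem:orth}
Let $(\vt,a,b)$ be admissible. Then $|\inner{\vx}{\vy}|\lesssim\omega(a,b)$ for all $\vx\in\cX(\vt;a,b)$ and $\vy\in\cY(\vt;a,b)$.
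\end{lemma}
\begin{proof}
For points $\vt_i\in U_{20}$, write $\vg_i=\vg(\vt_i)$ and define the Bregman divergence
\[
B_{ij}:=\cL(\vt_i)-\cL(\vt_j)-\inner{\vg_j}{\vt_i-\vt_j}.
\]
Expanding both sides shows that
\[
\inner{\vt_1-\vt_2}{\vg_3-\vg_4}=B_{14}+B_{23}-B_{13}-B_{24}.
\]
It therefore suffices to prove $|B_{12}|\lesssim\omega$ for every pair $\vt_1,\vt_2\in U_{20}$. Put $\Delta\vt=\vt_1-\vt_2$ and $\Delta\vg=\vg_1-\vg_2$. Both have norm at most $40$.

For the lower bound, consider the local Moreau envelope
\[
f(\vz):=\cL(\Phi_+(\vz))+\tfrac12\norm{\vg(\Phi_+(\vz))}^2,\qquad \norm{\vz}<50 .
\]
The Jacobian of $\Phi_+$ is $(\mI+\mH)^{-1}$. Hence $\nabla f=\vg\circ\Phi_+$, and $\nabla^2f=\mH(\mI+\mH)^{-1}$ has spectrum in $[-2\alpha,1]$. The points $\vz_i:=\vt_i+\vg_i$ and $\vz_*:=\vt_1+\vg_2$ lie in the ball, and $\Phi_+(\vz_i)=\vt_i$ by Lemma~\ref{lem:chart}. Since $\vz_*=\vz_2+\Delta\vt=\vz_1-\Delta\vg$, Taylor's theorem at $\vz_2$ and at $\vz_1$ gives
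\begin{align*}
f(\vz_*)&\ge\cL(\vt_2)+\tfrac12\norm{\vg_2}^2+\inner{\vg_2}{\Delta\vt}-\alpha\norm{\Delta\vt}^2,\\
f(\vz_*)&\le\cL(\vt_1)+\tfrac12\norm{\vg_1}^2-\inner{\vg_1}{\Delta\vg}+\tfrac12\norm{\Delta\vg}^2=\cL(\vt_1)+\tfrac12\norm{\vg_2}^2 .
\end{align*}
Thus $B_{12}\ge-\alpha\norm{\Delta\vt}^2$. By symmetry the same bound holds for $B_{21}$.

For the upper bound, let $\vz:=Z_-(\vt_1)-Z_-(\vt_2)=\Delta\vt-\Delta\vg$. Integrate the Jacobian $(\mI-\mH)^{-1}$ of $\Phi_-$ along the segment from $Z_-(\vt_2)$ to $Z_-(\vt_1)$. By Lemma~\ref{lem:chart}, this gives $\Delta\vt=\mA\vz$ and $\Delta\vg=(\mA-\mI)\vz$, where $\mA$ is symmetric with spectrum in $[-\frac{\beta}{1-\beta},\frac1{1-\alpha}]$. Every $t$ in this interval satisfies
\[
t(t-1)\le\alpha t^2+\beta(t-1)^2 .
\]
Indeed, the left side is nonpositive on $[0,1]$, while $t-1\le\alpha t$ for $t>1$ and $-t\le\beta(1-t)$ for $t<0$. Consequently $\inner{\Delta\vt}{\Delta\vg}\le\alpha\norm{\Delta\vt}^2+\beta\norm{\Delta\vg}^2$, and
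\[
B_{12}=\inner{\Delta\vt}{\Delta\vg}-B_{21}\le2\alpha\norm{\Delta\vt}^2+\beta\norm{\Delta\vg}^2\lesssim\omega .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unique}
Let $(\vt,a,b)$ be admissible. Suppose that a unit vector is written as $\vv=\sigma\vx+\tau\vy+\ve$ with $\vx\in\cX(\vt;a,b)$, $\vy\in\cY(\vt;a,b)$ and $\sigma,\tau\in[0,2]$. Then
\[
\norm{\Pi_{\vt,a,b}(\vv)-\tau\vy}\lesssim\omega(a,b)+\norm{\ve}.
\]
\end{lemma}
\begin{proof}
Let $\vv=\vx_0+\vy_0$ be the splitting of Section~\ref{sec:id}, so that $\vy_0=\Pi_{\vt,a,b}(\vv)$. Put
\[
\vw:=\vy_0-\tau\vy=\sigma\vx-\vx_0+\ve .
\]
If $\vw\ne0$, split $\vw/\norm{\vw}=\vx_1+\vy_1$ in the same way. By Lemma~\ref{lem:orth} and $\norm{\vy_1}\le2$,
\[
\norm{\vw}=\inner{\vy_0-\tau\vy}{\vx_1}+\inner{\sigma\vx-\vx_0}{\vy_1}+\inner{\ve}{\vy_1}\lesssim\omega(a,b)+\norm{\ve}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scale}
Let $(\vt,a,b)$ be admissible and let $\vv$ be a unit vector.
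\begin{enumerate}
\item[(a)] If $0<b'\le b$ and $\frac{\eps a}{b'}+\frac{b}{\lambda a}\le\frac12$, then $(\vt,a,b')$ is admissible and
\[
\norm{\Pi_{\vt,a,b}(\vv)-\Pi_{\vt,a,b'}(\vv)}\lesssim\frac{\eps a}{b'}+\frac{b}{\lambda a}.
\]
\item[(b)] If $\mu a\le b\le\lambda a/4$, and $\norm{\mH(\vt')-\mH(\vt)}\le M\norm{\vt'-\vt}$ whenever $d_{a,b}(\vt,\vt')\le100$, then
\[
\norm{\Pi_{\vt,a,b}(\vv)-\mP(\vt)\vv}\lesssim\frac{b}{\lambda a}+\delta\log\paren{2+\frac{Ma}{\eps}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Consider admissible triples $(\vt,a_1,b_1)$ and $(\vt,a_2,b_2)$ with $a_1/a_2$ and $b_1/b_2$ in $[1,2]$. The splitting of $\vv$ at the second scale has the form $\frac{a_1}{a_2}\vx+\frac{b_1}{b_2}\vy$, with $\vx\in\cX(\vt;a_1,b_1)$ and $\vy\in\cY(\vt;a_1,b_1)$. Lemma~\ref{lem:unique} gives
\begin{equation}\label{eq:step}
\norm{\Pi_{\vt,a_1,b_1}(\vv)-\Pi_{\vt,a_2,b_2}(\vv)}\lesssim\omega(a_1,b_1).
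\end{equation}

(a) The triples $(\vt,a,\max\{2^{-j}b,b'\})$, $j\ge0$, are all admissible. Apply (\ref{eq:step}) to consecutive ones. The sum of $\omega(a,2^{-j}b)$ over those $j$ with $2^{-j}b>b'$ consists of two geometric series, and is at most $2\eps a/b'+2b/(\lambda a)$.

(b) We have $\delta\le b/(\lambda a)\le1/4$. By part (a), replacing $b$ by $\mu a$ changes $\Pi$ by $\lesssim b/(\lambda a)$. Now halve both scales $\lceil\log_2(2+Ma/\eps)\rceil$ times. At every stage $\omega=2\delta\le1/2$, so by (\ref{eq:step}) the total change is $\lesssim\delta\log(2+Ma/\eps)$. We arrive at scales $(a',\mu a')$ with $Ma'\le\eps$.

At these scales, equation (\ref{eq:ode}) gives, in the original units,
\[
\Pi_{\vt,a',\mu a'}(\vv)=\int_0^1\mH_\tau(\mu\mI+\mH_\tau)^{-1}\vv\,d\tau ,
\]
where $\mH_\tau$ is the Hessian at a separated point with $d_{a',\mu a'}$-distance at most $2$ from $\vt$. Write $\mH=\mH(\vt)$. Then $\norm{\mH_\tau-\mH}\le2\eps$, and both $(\mu\mI+\mH_\tau)^{-1}$ and $(\mu\mI+\mH)^{-1}$ have norm at most $2/\mu$. Therefore
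\[
\mH_\tau(\mu\mI+\mH_\tau)^{-1}-\mH(\mu\mI+\mH)^{-1}=\mu(\mu\mI+\mH_\tau)^{-1}(\mH_\tau-\mH)(\mu\mI+\mH)^{-1}
\]
has norm at most $8\eps/\mu=8\delta$. Finally, $\norm{\mH(\mu\mI+\mH)^{-1}-\mP(\vt)}\le\max\{\frac{\eps}{\mu-\eps},\frac{\mu}{\mu+\lambda}\}\le2\delta$.
\end{proof}

\begin{lemma}\label{lem:drag}
There is a universal constant $\kappa\ge4$ with the following property. Let $(\vxi,a,b)$ be admissible with $\mu a\le b\le\lambda a/\kappa$, and let $\vt\in U_{20}(\vxi;a,b)$ satisfy $\norm{\vt-\vxi}\le3a$. Then there is $\vxi'\in U_7(\vxi;a,b)$ such that
\[
\norm{\vxi'-\vt}\le a,\qquad \norm{\vg(\vxi')-\vg(\vxi)}\le\kappa\eps a .
\]
\end{lemma}
\begin{proof}
In this proof the implied constants do not depend on $\kappa$. Put $b':=\kappa\eps a$. The hypotheses give $\delta\le1/\kappa$, so $b'\le\mu a\le b$. They also give $\frac{\eps a}{b'}+\frac{b}{\lambda a}\le\frac2\kappa\le\frac12$. Hence $(\vxi,a,b')$ is admissible, and both $\omega(a,b)$ and $\omega(a,b')$ are at most $2/\kappa$.

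Let $\vxi':=\Phi_+((\vt-\vxi)/a)$, where $\Phi_+$ belongs to the triple $(\vxi,a,b')$. Then $\vxi'\in U_7(\vxi;a,b')\subseteq U_7(\vxi;a,b)$. The equation defining $\vxi'$ can be rearranged as
\[
\vw:=\frac{\vt-\vxi'}{a}=\frac{\vg(\vxi')-\vg(\vxi)}{b'} .
\]
Both claimed inequalities say that $\norm{\vw}\le1$. Suppose that $\norm{\vw}>1$, and put $\vv=\vw/\norm{\vw}$. The vector $\vw$ belongs both to $\cX(\vxi;a,b)$ and to $\cY(\vxi;a,b')$. Lemma~\ref{lem:unique}, applied at each of the two scales, gives
\[
\norm{\Pi_{\vxi,a,b}(\vv)}\lesssim1/\kappa,\qquad \norm{\Pi_{\vxi,a,b'}(\vv)-\vv}\lesssim1/\kappa .
\]
Lemma~\ref{lem:scale}(a) gives $\norm{\Pi_{\vxi,a,b}(\vv)-\Pi_{\vxi,a,b'}(\vv)}\lesssim1/\kappa$. Hence $1=\norm{\vv}\lesssim1/\kappa$, which is false when $\kappa$ is a sufficiently large universal constant.
\end{proof}

\end{document}
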